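# Lower semicontinuity at the target and Hölder continuity of the hybrid value function: a quasianalytic threshold and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** For discounted hybrid control problems that stop on a target set, Ho, O and Hwang state that the value function is locally Hölder continuous if it is lower semicontinuous on the boundary of the target. They assume that every control points into the target, which makes the semicontinuity automatic.

We determine how far the statement extends when the target is only assumed to be reachable in a time proportional to the distance, as under Petrov's condition. Throughout, the jump sets are transversal and separated, the dynamics and costs are Lipschitz, the terminal cost is $C^2$, and the target has a compact Lipschitz boundary.

For $C^\infty$ data the extension fails: in the plane, a continuous value function can violate any prescribed modulus of continuity. It holds when the data at the target are analytic. Among strongly log-convex Denjoy–Carleman classes it holds exactly in the quasianalytic ones, and among o-minimal structures exactly in the polynomially bounded ones. For dynamics of degree five with $2k+2$ states and $2k+3$ controls, the best Hölder exponent can be smaller than $2^{1-k^2}$, whatever the discount rate.

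## 1. Introduction

A hybrid control system follows a differential equation until its state enters a jump set, where a reset is either forced or offered. In a reach time problem the motion also stops on a target $\Gamma$ and a terminal cost $h$ is paid. The regularity of the value function $V$ therefore depends on both the jumps and the behaviour near $\partial\Gamma$.

In [2], Branicky, Borkar and Mitter set up the model. In [3], Dharmatti and Ramaswamy proved Hölder continuity and viscosity uniqueness for the infinite horizon problem, and unbounded solutions were treated in [4].

In [1], Ho, O and Hwang added the target. Their Theorem 4 says that lower semicontinuity of $V$ on $\partial\Gamma$ gives local Hölder continuity outside $\Gamma$, so a qualitative hypothesis yields a quantitative conclusion. However, their assumption $(A_9)$ makes all velocities point strictly into $\Gamma$, and then the hypothesis always holds. It becomes a real condition when the controller is able to enter the target but is not forced to do so at once.

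For problems without jumps, small time controllability and lower semicontinuity on $\partial\Gamma$ are known to give continuity of $V$, with no rate [5, Chapter IV]. The rates known to us use additional structure. In [6], Cannarsa, Pignotti and Sinestrari combine Petrov's condition with a smallness condition on the Lipschitz constant of $h$. In [7], Bardi, Feleqi and Soravia treat symmetric systems with compatible boundary data. In [8], Trélat obtains subanalytic value functions under hypotheses on singular minimizers. A different obstruction to regularity, caused by a discount that is small compared with the expansion of the dynamics, is studied in [9].

Our aim is to find how far the implication of [1] survives without $(A_9)$. We show that it survives for analytic and quasianalytic data, provided the target is attainable at a Hölder rate. No sign condition on the running cost and no compatibility condition beyond lower semicontinuity is needed. We then construct examples showing that quasianalyticity cannot be weakened, and that for polynomial data of fixed degree the exponent can decay faster than exponentially in the number of variables. The examples work for every discount rate.

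The difficulty is to bound $V$ from below near $\Gamma$. A trajectory may stay close to $\partial\Gamma$ and lower its cost there, while the same control from a slightly closer point stops immediately. We compare it with a one-parameter family of displaced trajectories. This splits time into excursions, controlled by lower semicontinuity, and contact times, controlled by a stratification of $\partial\Gamma$.

Perturbing trajectories away from a boundary is a standard device for state constraints [10], and the use of stratifications is familiar from tame optimization [11]. The treatment of jumps follows the ideas of [3] and [1].

Section 2 gives the assumptions and quoted facts. Section 3 proves the Hölder estimate. Section 4 contains the smooth counterexample and the exact thresholds. Section 5 gives the polynomial example.

## 2. Mathematical preliminaries

The state space $\Omega$ is a finite or countable disjoint union of closed sets $\Omega_i\subset\mathbb R^{d_i}$. In $\Omega_i$ the state solves

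$$\dot y=f_i(y,u(t)),\qquad y(0)=x, \tag{2.1}$$

with a measurable control $u(t)\in U$. We write $y_x(t,u)$ for the solution in $\mathbb R^{d_i}$, ignoring jumps and target, and we usually omit the index $i$.

On $A=\bigcup A_i$ the state must jump to $g(x,v)\in D=\bigcup D_i$, where $v\in V_1$ is chosen by the controller, at cost $C_a(x,v)$. On $C=\bigcup C_i$ it may jump to any $x'\in D$ at cost $C_c(x,x')$. A strategy makes finitely many jumps in bounded time and stops at the first time $t_x\le\infty$ at which the state is in $\Gamma\subset\Omega_j$. Its cost is

$$J=\int_0^{t_x}e^{-\lambda t}K(y,u)\,dt+\sum_i e^{-\lambda\tau_i}C_a+\sum_i e^{-\lambda\xi_i}C_c+e^{-\lambda t_x}h(y(t_x)).$$

Here $\lambda>0$, the times $\tau_i$ and $\xi_i$ are those of the autonomous and controlled jumps, and the last term is zero if $t_x=\infty$. The value function $V=\inf J$ is defined on $X=\Omega\setminus\operatorname{int}\Gamma$. Put $n=d_j$.

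The constants in the following assumptions do not depend on the mode or the controls. Jump sets may be empty.

$(H_1)$ $U$ and $V_1$ are compact metric spaces. The functions $f_i$ and $K_i$ are continuous and bounded on $\mathbb R^{d_i}\times U$ and Lipschitz in $x$. The positive constants $F$ and $L$ are a bound and a Lipschitz constant for $f$.

$(H_2)$ $A_i,C_i,D_i\subset\Omega_i$ are closed and $\partial\Omega_i\subset A_i$. The sets $A_i$ and $C_i$ are closures of open sets with $C^2$ boundary. On these boundaries $f\cdot\eta\le-2\xi_0<0$ for all controls, where $\eta$ is the outward unit normal.

$(H_3)$ For each $i$ and $v$, the map $g(\cdot,v)$ is Lipschitz from $A_i$ into one of the sets $D_{i'}$.

$(H_4)$ The distances $d(A_i,C_i)$, $d(A_i,D_i)$ and $d(\Gamma,A_j\cup C_j\cup D_j)$ are at least $\beta>0$.

$(H_5)$ $C_a$ and $C_c$ have a positive lower bound and are Lipschitz in the departure point, and $C_a$ is bounded. The function $h$ is $C^2$ near $\partial\Gamma$.

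$(H_6)$ $\Gamma$ is closed and $\partial\Gamma$ is compact. Near each boundary point, $\Gamma$ is the subgraph of a Lipschitz function in suitable orthonormal coordinates.

$(H_7)$ Let $T(x)$ be the minimum time to reach $\Gamma$ by (2.1), and let $\mu(r)=\sup\{T(x):d(x,\Gamma)\le r\}$. Then $\mu(r)\to0$ as $r\to0$.

For a $C^2$ boundary, Petrov's condition $\min_u f\cdot\eta<0$ on $\partial\Gamma$ gives $\mu(r)=O(r)$ [5, Chapter IV].

*Remark 1. Assumption $(H_7)$ replaces $(A_9)$ of [1]. Our $(H_5)$ asks more of $h$ and $C_c$ than the continuity assumed there. Some quantitative regularity is needed for a Hölder conclusion: for a radial flow into a disc with $K=0$, we have $V(x)=e^{-\lambda T(x)}h(x/|x|)$.*

The letter $c$ denotes positive constants that depend only on the problem and may change from line to line.

By $(H_4)$, the jumps of a strategy without controlled jumps are at least $\beta/F$ apart. Together with the positivity of the jump costs, this shows that $V$ is bounded. Only the values of $h$ on $\partial\Gamma$ affect $V$, so after a cut-off we take $h\in C^2(\mathbb R^n)$ with compact support. In the mode $j$ put

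$$W=V-h,\qquad \ell(x,u)=K(x,u)+Dh(x)\cdot f(x,u)-\lambda h(x).$$

The function $\ell$ is bounded and Lipschitz in $x$, and $W=0$ on $\partial\Gamma$. If a solution $y$ of (2.1) in $\Omega_j$ avoids $A\cup\Gamma$ on $[a,b)$, dynamic programming gives

$$e^{-\lambda a}W(y(a))\le\int_a^b e^{-\lambda t}\ell(y,u)\,dt+e^{-\lambda b}W(y(b)). \tag{2.2}$$

In particular, under $(H_7)$ and for small $r$,

$$W(x)\le c\,\mu(r)\qquad\text{if } d(x,\Gamma)\le r. \tag{2.3}$$

Lower semicontinuity of $V$ on $\partial\Gamma$ means that $\liminf_{x\to\zeta}W(x)\ge0$ for all $\zeta\in\partial\Gamma$.

A relaxed control is a measurable map from time into the probability measures on $U$. On a bounded interval, relaxed controls form a sequentially compact space in which ordinary controls are dense. The trajectory, in the uniform norm, and the integrals of continuous functions of $(t,y,u)$ depend continuously on the initial point and the relaxed control [12].

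Let $\mathcal R$ be an o-minimal structure on the real field. We use the following facts from [13].

- Sets given by first order formulas in definable sets are definable. Taking the closure preserves dimension.
- If $Z$ is definable and $\dim Z\le k$, the set $S$ of points near which $Z$ is a $k$-dimensional $C^1$ submanifold is definable, and $\dim(Z\setminus S)<k$. A definable subset of $S$ of dimension $k$ has interior points in $S$.
- A definable family of nonempty sets has a definable selection. A definable map is continuous outside a subset of smaller dimension.

The structure is *polynomially bounded* if each definable function of one variable is $O(t^N)$ as $t\to\infty$, for some $N$. The semialgebraic sets and the globally subanalytic sets form such structures.

We call the data *$\mathcal R$-definable at the target* if $U$ lies in a Euclidean space and the following are definable: the sets $U$ and $\partial\Gamma$, the restrictions of $f$ and $K$ to $\partial\Gamma\times U$, and the restriction of $h$ to a neighbourhood of $\partial\Gamma$. We call them *tame at the target* if $\mathcal R$ can be chosen polynomially bounded. This holds, for example, if $U$ is a cube, $\partial\Gamma$ is an analytic hypersurface, $f$ and $K$ are analytic near $\partial\Gamma\times U$, and $h$ is analytic near $\partial\Gamma$.

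## 3. Hölder continuity of the value function

Let $\omega(r)$ be the supremum of $|V(x)-V(z)|$ over points $x,z\in X$ of the same mode with $|x-z|\le r$. Let $\omega_\Gamma(r)$ be the supremum of $|W(x)|$ over $x\in X\cap\Omega_j$ with $d(x,\Gamma)\le r$. We first reduce the problem to the boundary of the target.

**Theorem 1:** Assume $(H_1)$–$(H_6)$. There is $\kappa<1$ such that, for small $r$,

$$\omega(r)\le cr+\max\{\omega_\Gamma(cr),\ \kappa\,\omega(cr)\}. \tag{3.1}$$

If also $(H_7)$ holds and $V$ is lower semicontinuous on $\partial\Gamma$, then $\omega(r)\to0$ as $r\to0$.

**(Proof)** If $y\notin A_i$ and $a$ is a nearest point of $A_i$, then $y-a=d(y,A_i)\eta(a)$. Hence, along any trajectory outside $A_i$,

$$\tfrac{d}{dt}\,d(y,A_i)\le-2\xi_0+L\,d(y,A_i)\quad\text{a.e.}$$

So for small $r$, every trajectory starting within $r$ of $A_i$ reaches it in time at most $r/\xi_0$. By $(H_4)$ it does not meet $C\cup\Gamma$ on the way. The same holds with $A$ and $C$ exchanged.

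Define $\omega_D$ like $\omega$, using only pairs in the same $D_i$. For $|x-z|\le r$ we obtain two estimates.

(a) If $x$ or $z$ lies in $A_i$, then $V(x)-V(z)\le cr+\omega_D(cr)$. Indeed, take any control from $x$ and an $r$-optimal strategy from $z$. They give points $a,a'\in A_i$ with $|a-a'|\le cr$, $V(x)\le V(a)+cr$ and $V(z)\ge V(a')-cr$. Now use $(H_3)$, $(H_5)$ and the identity $V=\inf_v[C_a(\cdot,v)+V(g(\cdot,v))]$ on $A_i$.

(b) If $z\in C_i$ and $z'\in D$, then $V(x)\le C_c(z,z')+V(z')+cr$. For this, move from $x$ to $C_i$ and jump to $z'$.

Now take any $x,z$ of the same mode with $|x-z|\le r$, and an $r$-optimal strategy from $z$ with continuous control $u$. Let $s$ be the least of the following times: $t_1=\beta/(2F)$, the first time that $y_x(\cdot,u)$ or $y_z(\cdot,u)$ is in $A\cup\Gamma$, and the time of the first controlled jump of the strategy. Up to time $s$, the states and the running costs differ by at most $cr$. Put $\kappa=e^{-\lambda t_1}$. Considering which event defines $s$, and using (a) and (b), we get

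$$V(x)-V(z)\le cr+\max\{\kappa\,\omega(cr),\ \omega_\Gamma(cr),\ \omega_D(cr)\}.$$

If $x,z\in D_i$, neither trajectory meets $A\cup\Gamma$ by time $t_1$. The same argument then gives $\omega_D(r)\le cr+\kappa\,\omega(cr)$. This proves (3.1).

Under the additional hypotheses, (2.3) and the compactness of $\partial\Gamma$ give $\omega_\Gamma(0+)=0$. Then $\omega(0+)\le\kappa\,\omega(0+)$, so $\omega(0+)=0$. □

The next theorem turns lower semicontinuity into a quantitative lower bound.

**Theorem 2:** Assume $(H_1)$–$(H_7)$. Let the data be tame at the target and let $V$ be lower semicontinuous on $\partial\Gamma$. Then there are $\theta_0\in(0,1)$ and $t_0>0$ such that, for small $r$,

$$W(x)\ge-c\,r^{\theta_0}-e^{-\lambda t_0}\omega(cr)\qquad\text{if } x\in X\cap\Omega_j,\ d(x,\Gamma)\le r. \tag{3.2}$$

**(Proof)** By $(H_6)$ and compactness there are $R\in(0,\beta)$ and $\Lambda\ge1$ with the following property. For each $\zeta\in\partial\Gamma$ there are a unit vector $\nu$ and a $\Lambda$-Lipschitz function $\varphi$ on $\mathbb R^n$ such that

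$$\varphi(x+\sigma\nu)=\varphi(x)+\sigma,\qquad \Gamma\cap B(\zeta,R)=\{\varphi\le0\}\cap B(\zeta,R).$$

This ball lies in $\Omega_j$ and meets no jump set. Fix $t_0\in(0,1]$ with $Ft_0<R/2$ and $\Lambda(e^{Lt_0}-1)\le\frac12$.

For $|x-\zeta|\le R/4$, $|\sigma|\le R/4$ and an ordinary or relaxed control $u$, put $y^\sigma(t)=y_{x-\sigma\nu}(t,u)$. These trajectories stay in $B(\zeta,R)$ on $[0,t_0]$. By Gronwall's inequality,

$$|y^\sigma(t)-y^{\sigma'}(t)-(\sigma'-\sigma)\nu|\le(e^{Lt}-1)|\sigma'-\sigma|.$$

Therefore they remain ordered:

$$\varphi(y^\sigma(t))-\varphi(y^{\sigma'}(t))\ge\tfrac12(\sigma'-\sigma),\qquad \sigma<\sigma',\ 0\le t\le t_0. \tag{3.3}$$

For $x\in\partial\Gamma$ let

$$\mathcal F(x)=\operatorname{conv}\{(f(x,u),\ell(x,u)):u\in U\}\subset\mathbb R^n\times\mathbb R.$$

By Carathéodory's theorem, the graph of $\mathcal F$ is compact and definable. We need three lemmas. The distance to the empty set is $+\infty$.

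**Lemma 1:** There are closed definable sets $\emptyset=Z_{-1}\subset Z_0\subset\dots\subset Z_{n-1}=\partial\Gamma$ such that each $S_k=Z_k\setminus Z_{k-1}$ is empty or a $k$-dimensional $C^1$ submanifold, and

$$x\in S_k,\quad (v,l)\in\mathcal F(x),\quad v\in T_xS_k\quad\Longrightarrow\quad l\ge0.$$

**(Proof of lemma)** We construct the sets downwards. Suppose that $Z_k$ is closed and definable with $\dim Z_k\le k$. Let $S$ be the set of points near which $Z_k$ is a $k$-dimensional $C^1$ submanifold. Let $\Sigma$ be the set of $x\in S$ for which some $(v,l)\in\mathcal F(x)$ has $v\in T_xS$ and $l<0$. It suffices to show that $\dim\Sigma<k$, which means $\Sigma=\emptyset$ when $k=0$. We can then take $Z_{k-1}$ to be the closure of $(Z_k\setminus S)\cup\Sigma$.

Suppose that $\dim\Sigma=k$. By definable selection and generic continuity, on some nonempty open subset $O$ of $S$ there are continuous convex weights $p_0,\dots,p_{n+1}$ and continuous maps $u_0,\dots,u_{n+1}$ into $U$ with

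$$v(x)=\sum_i p_i(x)f(x,u_i(x))\in T_xS,\qquad l(x)=\sum_i p_i(x)\ell(x,u_i(x))<0.$$

Peano's theorem gives an integral curve $\gamma:[0,s]\to O$ of $v$ with $0<s\le t_0$. It is constant if $k=0$. This curve is a relaxed trajectory lying in $\partial\Gamma$, and

$$I=\int_0^s e^{-\lambda t}l(\gamma(t))\,dt<0.$$

Take $\nu$ and $\varphi$ at $\zeta=\gamma(0)$, and start the same relaxed control at $\zeta+\sigma\nu$ with $\sigma>0$ small. By (3.3) the new trajectory satisfies $\varphi\ge\sigma/2$ on $[0,s]$. It stays within $c\sigma$ of $\gamma$.

By approximation, there is an ordinary trajectory from $\zeta+\sigma\nu$ that avoids $\Gamma$ on $[0,s]$, ends within $c\sigma$ of $\Gamma$, and satisfies $\int_0^s e^{-\lambda t}\ell\,dt\le I+c\sigma$. From (2.2) and (2.3),

$$W(\zeta+\sigma\nu)\le I+c\sigma+c\mu(c\sigma).$$

As $\sigma\to0$ this contradicts lower semicontinuity. □

**Lemma 2:** There is $N\ge1$ such that the following holds for each $k$ and all small $\varepsilon>0$. If $x,x'\in Z_k$, $(v,l)\in\mathcal F(x)$ and

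$$d(x,Z_{k-1})\ge\varepsilon,\qquad 0<s\le\varepsilon^N,\qquad |x'-x-sv|\le\varepsilon^Ns,$$

then $l\ge-\varepsilon$.

**(Proof of lemma)** Fix $k$ and $\varepsilon$. Call $\alpha\in(0,1]$ admissible if the assertion holds with $\alpha$ in place of $\varepsilon^N$. Every positive number below an admissible one is admissible.

Suppose that none is admissible. Take counterexamples $(x_i,x_i',s_i,v_i,l_i)$ with $\alpha_i\to0$. Along a subsequence, $x_i$ and $x_i'$ tend to a point $x\in S_k$, and $(v_i,l_i)\to(v,l)\in\mathcal F(x)$ with $l\le-\varepsilon$. Also $(x_i'-x_i)/s_i\to v$. Near $x$, the set $Z_k$ is the zero set of a $C^1$ submersion $\pi$, so

$$0=\pi(x_i')-\pi(x_i)=D\pi(x)(x_i'-x_i)+o(s_i).$$

Hence $v\in T_xS_k$, contrary to Lemma 1.

The supremum $\alpha(\varepsilon)$ of the admissible numbers is thus a positive definable function. Polynomial boundedness, applied to $1/\alpha(1/t)$, gives $\alpha(\varepsilon)>\varepsilon^N$ for some $N$ and all small $\varepsilon$. Take the largest $N$ over $k$. □

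A *gap* of a compact set $E\subset\mathbb R$ is a bounded component of its complement.

**Lemma 3:** Put $\theta_0=(3N+3)^{-n}$. Let $y$ solve (2.1) on $[0,t_0]$ and set $\Psi(t)=\int_0^te^{-\lambda s}\ell(y,u)\,ds$. Let $\delta>0$ be small, and let $E\subset[0,t_0]$ be nonempty and compact. Suppose that

- $d(y(t),\partial\Gamma)\le\delta$ for every $t\in E$;
- $\Psi(a)-\Psi(b)\le\delta(b-a)$ for every gap $(a,b)$ of $E$.

Then $\Psi(\min E)-\Psi(\max E)\le c\,\delta^{\theta_0}$. The constant and the required smallness of $\delta$ do not depend on $y$, $u$ or $E$.

**(Proof of lemma)** Put $\varepsilon=\delta^{\theta_0}$ and define

$$\rho_{-1}=\varepsilon,\qquad s_k=\rho_{k-1}^{N+1},\quad \rho_k=s_k^3\quad(0\le k<n),\qquad s_n=0.$$

Then $\rho_{n-1}=\delta$.

We first estimate short intervals. Let $k<n$ and $0\le b-a\le s_k$. Suppose that $y(a)$ and $y(b)$ are within $\rho_k$ of $Z_k$, and that $d(y(a),Z_{k-1})\ge\rho_{k-1}$. We claim that

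$$\Psi(a)-\Psi(b)\le c\,\varepsilon s_k. \tag{3.4}$$

Write $s=b-a$. If $s\le s_k^2$, the claim follows from the boundedness of $\ell$.

Otherwise let $x,x'\in Z_k$ be nearest points to $y(a),y(b)$. Let $(v,l)\in\mathcal F(x)$ be the mean of $(f(x,u(t)),\ell(x,u(t)))$ over $[a,b]$. On this interval $|y(t)-x|\le cs_k$. Hence, for small $\delta$,

$$|x'-x-sv|\le2\rho_k+cs_ks\le cs_ks\le(\rho_{k-1}/2)^Ns.$$

Also $s\le(\rho_{k-1}/2)^N$ and $d(x,Z_{k-1})\ge\rho_{k-1}/2$. Lemma 2 gives $l\ge-\rho_{k-1}/2\ge-\varepsilon$. Thus

$$\Psi(b)-\Psi(a)\ge e^{-\lambda a}sl-cs_ks\ge-c\,\varepsilon s_k,$$

which is (3.4).

Next we prove the following statement for $k=n,n-1,\dots,0$.

$(P_k)$ If $a<b$ are in $E$ and $d(y(t),Z_{k-1})>\rho_{k-1}$ for all $t\in E\cap(a,b)$, then $\Psi(a)-\Psi(b)\le c_k\varepsilon(b-a+s_k)$.

For $k=n$ the hypothesis forces $(a,b)$ to be a gap, so $(P_n)$ holds with $c_n=1$.

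Assume $(P_{k+1})$ and let $a,b$ be as in $(P_k)$. Let $E'\subset E$ be the closure of

$$\{t\in E\cap(a,b):d(y(t),Z_k)\le\rho_k\}.$$

On $E'$ we have $d(y,Z_k)\le\rho_k$ and $d(y,Z_{k-1})\ge\rho_{k-1}$. Divide $[a,b]$ into $p\le1+(b-a)/s_k$ closed intervals of length at most $s_k$. In each one that meets $E'$, mark the interval between its first and last points of $E'$.

Estimate (3.4) applies to each marked interval. The rest of $(a,b)$ consists of at most $p+1$ open intervals that have endpoints in $E$ and miss $E'$, so $(P_{k+1})$ applies to them. Since $s_{k+1}\le s_k$, adding the estimates gives

$$\Psi(a)-\Psi(b)\le c\,\varepsilon ps_k+c_{k+1}\varepsilon\big(b-a+(p+1)s_k\big)\le c_k\varepsilon(b-a+s_k),$$

with $c_k=c+2c_{k+1}$. The hypothesis of $(P_0)$ always holds, and the lemma follows. □

We now prove (3.2). Let $x\notin\Gamma$, and let $\zeta\in\partial\Gamma$ satisfy $|x-\zeta|\le r$. Take $\nu$ and $\varphi$ at $\zeta$, so that $0<\varphi(x)\le\Lambda r$. Fix any strategy from $x$, with continuous control $u$ and cost $J$. Put $y=y^0$ and $t_*=\min\{t_0,t_x\}$, and define $\Psi$ as in Lemma 3. No jump occurs on $[0,t_*]$.

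For $0\le\sigma\le\varphi(x)$ and $0\le t\le t_*$, set

$$\Phi(\sigma,t)=\min_{0\le s\le t}\varphi(y^\sigma(s)).$$

This function is continuous, and by (3.3) it is strictly decreasing in $\sigma$. Moreover $\Phi(0,t)\ge0\ge\Phi(\varphi(x),t)$. So $\Phi(\cdot,t)$ has a unique zero $m(t)$, and $m$ is continuous. The set of contact times

$$E=\{t\in[0,t_*]:\varphi(y^{m(t)}(t))=0\}$$

is compact and contains $0$. All the trajectories $y^\sigma$ are within $cr$ of $y$, so $d(y(t),\partial\Gamma)\le cr$ on $E$.

If $t\notin E$, then $\varphi(y^{m(t)}(s))>0$ for $s$ near $t$. Hence $\Phi(m(t),t')=0$ for $t'$ near $t$. Thus $m$ is locally constant outside $E$.

Let $a\in E$ and $a<b\le t_*$, with $(a,b)\cap E=\emptyset$. Then $m$ equals a constant $\sigma$ on $[a,b]$. The trajectory $y^\sigma$ is on $\partial\Gamma$ at time $a$ and outside $\Gamma$ on $(a,b)$. Apply (2.2) to it on $[a',b]$ and let $a'\downarrow a$. Lower semicontinuity gives

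$$0\le\int_a^be^{-\lambda t}\ell(y^\sigma,u)\,dt+e^{-\lambda b}W(y^\sigma(b)).$$

Consequently

$$\Psi(a)-\Psi(b)\le cr(b-a)+e^{-\lambda b}W(y^{m(b)}(b)). \tag{3.5}$$

This inequality is also true for $b=a$.

If $b\in E$, the last term of (3.5) vanishes. So Lemma 3 applies with $\delta=cr$. For $a_*=\max E$ it gives $\Psi(a_*)\ge-cr^{\theta_0}$.

If $t_x\le t_0$, then $m(t_*)=0$ and $a_*=t_*$. In this case $J-h(x)=\Psi(a_*)\ge-cr^{\theta_0}$.

If $t_x>t_0$, we use (3.5) on $[a_*,t_0]$ and obtain

$$\begin{aligned}J-h(x)&\ge\Psi(t_0)+e^{-\lambda t_0}W(y(t_0))\\&\ge\Psi(a_*)-cr+e^{-\lambda t_0}\big[W(y(t_0))-W(y^{m(t_0)}(t_0))\big]\\&\ge-cr^{\theta_0}-e^{-\lambda t_0}\omega(cr).\end{aligned}$$

Taking the infimum over strategies proves (3.2). □

**Theorem 3:** Assume $(H_1)$–$(H_7)$. Let the data be tame at the target and let $V$ be lower semicontinuous on $\partial\Gamma$. Then there is $\theta>0$ such that, for small $r$,

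$$\omega(r)\le c\big(r^\theta+\mu(\sqrt r)\big).$$

In particular, if $\mu(r)=O(r^\gamma)$ for some $\gamma>0$, then $V$ is Hölder continuous on $X$, uniformly over the modes.

**(Proof)** By (2.3), (3.1) and (3.2), there are $B>1$, $\kappa_1\in(0,1)$ and $r_1>0$ such that

$$\omega(r)\le c\big(r^{\theta_0}+\mu(Br)\big)+\kappa_1\omega(Br),\qquad r\le r_1.$$

Let $\sqrt r\le\min\{r_1,1\}$, and let $p$ be the largest integer with $B^pr\le\sqrt r$. Iterating $p$ times gives

$$\omega(r)\le\frac{c}{1-\kappa_1}\big(r^{\theta_0/2}+\mu(\sqrt r)\big)+2\kappa_1^p\sup|V|.$$

Finally, $\kappa_1^p\le\kappa_1^{-1}r^{\ln(1/\kappa_1)/(2\ln B)}$. □

*Remark 2. Under $(A_9)$ of [1], every trajectory starting within $r$ of $\Gamma$ stops in time $O(r)$, so $\omega_\Gamma(r)\le cr$. Theorem 1 and the same iteration then give Hölder continuity without tameness. The next section shows that Petrov's condition does not suffice for this.*

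## 4. Smooth counterexamples and the threshold

A *modulus* is a nondecreasing positive function on $(0,\infty)$ that tends to $0$ at $0$.

**Theorem 4:** Let $\lambda>0$ and let $\omega_0$ be any modulus. There is a problem satisfying $(H_1)$–$(H_7)$ and Petrov's condition, with the single mode $\mathbb R^2$, no jumps, the closed unit disc as target, $U=[0,1]$, $K=0$, $h=1$ and $f\in C^\infty$, such that $V$ is uniformly continuous on $X$ and

$$\limsup_{z\to\bar x}\frac{|V(z)-V(\bar x)|}{\omega_0(|z-\bar x|)}=\infty$$

at some point $\bar x\notin\Gamma$.

**(Proof)** Let $\psi:\mathbb R\to[0,1]$ be smooth, even, nondecreasing on $[0,\infty)$, and zero only at $0$. For $|x|\le9$ put

$$f(x,u)=(-x_2,x_1)-(\psi(x_2)+u)\,x, \tag{4.1}$$

and cut this field off smoothly outside that disc. The control $u=1$ gives Petrov's condition. In the coordinates $x=e^\varrho(\cos\vartheta,\sin\vartheta)$ the system is

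$$\dot\vartheta=1,\qquad\dot\varrho=-\psi(e^\varrho\sin\vartheta)-u.$$

The cost is $e^{-\lambda t_x}$, so the controller wants to arrive late. By comparison for the scalar equation for $\varrho$, the control $u=0$ is optimal.

A trajectory that avoids $\Gamma$ on $[0,s]$, with $s>0$, must satisfy

$$\varrho(0)\ge\min_\vartheta\int_0^s\psi(\sin(\vartheta+t))\,dt>0.$$

Thus all reach times tend to zero uniformly as the initial point approaches $\Gamma$. So $V$ is continuous on $\partial\Gamma$, and it is uniformly continuous by Theorem 1.

For $0\le\delta\le1$, let $z_\delta$ be the point from which the trajectory with $u=0$ arrives at $(e^\delta,0)$ at time $1$. This arc lies in $|x|\le e^2<9$. Put $\bar x=z_0$. Then

$$\bar x\notin\Gamma,\qquad V(\bar x)=e^{-\lambda},\qquad|z_\delta-\bar x|\le c\delta.$$

Take $0<s<1$ and $\delta=\psi(3s)$. On $[1,1+s]$ the trajectory from $z_\delta$ has $|x_2|\le3s$. Hence $\varrho\ge\delta-s\psi(3s)>0$ there, and

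$$V(\bar x)-V(z_\delta)\ge e^{-\lambda}(1-e^{-\lambda s}),\qquad|z_\delta-\bar x|\le c\,\psi(3s). \tag{4.2}$$

It remains to choose $\psi$. Let $r(s)>0$ be nondecreasing with $\omega_0(r(s))\le s^2$. Let $\psi_0(t)=e^{-1/t}$ for $t>0$ and $\psi_0(t)=0$ otherwise, and put

$$\psi(t)=\sum_{i\ge1}\varepsilon_i\,\psi_0(|t|-1/i).$$

If the positive numbers $\varepsilon_i$ are small enough, $\psi$ has the properties required above and $\psi(3s)\le s\,r(s)$ for small $s$. Then $\omega_0(|z_\delta-\bar x|)\le s^2$ for small $s$, and (4.2) proves the theorem. □

To state the thresholds, let $1=M_0\le M_1\le\cdots$ be strongly log-convex, which means that $M_k/k!$ is log-convex. The Denjoy–Carleman class $C\{M\}$ consists of the smooth functions that locally satisfy $|\partial^\alpha\phi|\le c^{|\alpha|+1}M_{|\alpha|}$. It is quasianalytic exactly when $\sum M_k/M_{k+1}=\infty$.

We say that the data are *of class $C\{M\}$ at the target* if $U$ is a cube, $\partial\Gamma$ is locally the zero set of a function of this class, $f$ and $K$ are of this class near $\partial\Gamma\times U$, and $h$ is of this class near $\partial\Gamma$.

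**Corollary:** Consider problems satisfying $(H_1)$–$(H_6)$ and $\mu(r)=O(r)$, and the implication

$$V\text{ is lower semicontinuous on }\partial\Gamma\ \Longrightarrow\ V\text{ is locally Hölder continuous on }\Omega\setminus\Gamma.$$

1) For a strongly log-convex sequence $M$ as above, it holds for all such problems of class $C\{M\}$ at the target if and only if $C\{M\}$ is quasianalytic. In particular, it fails in every Gevrey class of order greater than one.

2) For an o-minimal structure $\mathcal R$ on the real field, it holds for all such problems that are $\mathcal R$-definable at the target if and only if $\mathcal R$ is polynomially bounded.

**(Proof)** Rolin, Speissegger and Wilkie [14] proved that, for a quasianalytic class as above, the restrictions of its functions to compact boxes are definable in a polynomially bounded o-minimal structure. By compactness, finitely many boxes describe the data at the target. So both "if" parts follow from Theorem 3.

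By (4.2), whenever $\psi$ vanishes to infinite order at $0$, the value function of (4.1) satisfies no Hölder condition at $\bar x$. We only need to find such a $\psi$ in the given class or structure.

If $C\{M\}$ is not quasianalytic, it contains a nonnegative compactly supported function $\phi$ with integral one [15, Theorem 1.3.5]. Translate it so that $\min\operatorname{supp}\phi=0$, and put

$$\psi(t)=\int_{-\infty}^t\phi+\int_{-\infty}^{-t}\phi.$$

This function has the required properties. It belongs to $C\{M\}$ because $M$ is nondecreasing, and so does the field (4.1), by Leibniz's rule.

If $\mathcal R$ is not polynomially bounded, Miller's theorem [16] says that the exponential function is definable in it. Then take $\psi(t)=e^{-1/t^2}$, with $\psi(0)=0$. □

## 5. A lower bound for polynomial data

For polynomial data Theorem 3 provides an exponent, and we now show how small it can be. Łojasiewicz exponents for polynomials of fixed degree are at most exponential in the number of variables [17], and repeated squaring is the classical way to attain that order. A control system can do worse, because chattering lets one squaring chain in the control variables serve all the state variables in turn.

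**Theorem 5:** Let $k,m\ge1$ be integers and let $\lambda>0$. There is a problem satisfying $(H_1)$–$(H_7)$ and Petrov's condition, with the single mode $\mathbb R^{2k+2}$, no jumps, the closed unit ball as target, $U=[0,1]^{k+m+3}$ and $h=0$, that has the following properties.

1) For $|x|\le2$, $f$ and $K$ are polynomials in $(x,u)$ of degree at most five.

2) $V$ is lower semicontinuous on $\partial\Gamma$, and hence Hölder continuous on $X$.

3) At some point outside $\Gamma$, $V$ satisfies no Hölder condition with exponent greater than $\frac32\,2^{-km}$.

**(Proof)** Write the state as $x=(\xi,w)$, where $\xi=(\tau,z_1,\dots,z_k,b_1,\dots,b_k)$. Write the control as $u=(u_0,z_0,e_1,\dots,e_k,v_0,\dots,v_m)$. Thus $z_0$ is a control, whereas $z_1,\dots,z_k$ are states. Define

$$a=\big(1,\ e_1v_m,\dots,e_kv_m,\ e_1-\tfrac1k,\dots,e_k-\tfrac1k\big),$$

$$P=(\tau-z_0)^2+\sum_{i=1}^ke_i(v_0-z_{i-1})^2+\sum_{i=1}^m(v_i-v_{i-1}^2)^2+|b|^2+z_k^2.$$

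Every term of $P$ is nonnegative. For $|x|\le2$ take

$$\dot\xi=w^2a-u_0\xi,\qquad\dot w=-w\big(\xi\cdot a+\tfrac12P\big)-u_0w,\qquad K=-w^2z_0\tau, \tag{5.1}$$

and cut these functions off smoothly outside that ball. This gives 1). The function $H=|x|^2-1$ satisfies

$$\dot H=-w^2P-2u_0|x|^2\le0. \tag{5.2}$$

So trajectories starting in $|x|\le2$ remain there, and $u_0=1$ gives Petrov's condition. Put $Q=2^m$.

We prove 2). Suppose that initial points $x^p$ tend to $\partial\Gamma$ and admit controls of cost less than $-2\varepsilon<0$. Choose $T_0$ so that the cost after time $T_0$ is always less than $\varepsilon$ in absolute value. Let $T_p$ be the minimum of $T_0$ and the reach time. By (5.2),

$$\int_0^{T_p}(w^2P+2u_0)\,dt\le H(x^p)\to0.$$

Along a subsequence, $T_p\to T_*$ and the trajectories converge to a relaxed trajectory. Denote averages with respect to its relaxed control by $\langle\cdot\rangle$. Almost everywhere on $[0,T_*]$ we have $w^2\langle P\rangle=0$ and $\langle u_0\rangle=0$. Also

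$$\int_0^{T_*}e^{-\lambda t}\langle K\rangle\,dt\le-\varepsilon.$$

Hence $w\ne0$ on some open subinterval of $[0,T_*]$. At almost every time in this subinterval, each term of $P$ vanishes almost surely for the relaxed control. In particular, $b\equiv0$ and $z_k\equiv0$ there.

From $\dot b=0$ we get $\langle e_i\rangle=1/k$. The other terms of $P$ give $z_0=\tau$, $v_m=v_0^Q$ and $e_iv_m=e_iz_{i-1}^Q$. Therefore

$$\dot z_1=\frac{w^2}{k}\tau^Q,\qquad\dot z_i=\frac{w^2}{k}z_{i-1}^Q\quad(2\le i\le k).$$

Starting from $z_k\equiv0$, we find successively that $z_{k-1},\dots,z_1$ and $\tau$ vanish identically on the subinterval. This contradicts $\dot\tau=w^2\ne0$. So $V$ is lower semicontinuous on $\partial\Gamma$, and Theorem 3 gives Hölder continuity.

We prove 3). For small $\delta\ge0$ let $x_\delta$ be the point with

$$\tau=-\tfrac12,\qquad z_1=\dots=z_k=0,\qquad b=0,\qquad w=\sqrt{\tfrac{19}{24}+\delta}.$$

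Then $H(x_\delta)=\frac1{24}+\delta>0$ and $|x_\delta-x_0|\le\delta$.

While $\tau\le0$ we have $P\ge\tau^2$ and $|\tau|^3\le2|x|^2$. Hence

$$\frac{d}{dt}\Big(H+\frac{\tau^3}{3}\Big)=-w^2(P-\tau^2)-u_0\big(2|x|^2-|\tau|^3\big)\le0.$$

The function $H+\tau^3/3$ vanishes at $x_0$. So no trajectory from $x_0$ reaches $\tau>0$ before it stops on $\Gamma$. Along such trajectories $K\ge0$, and

$$V(x_0)\ge0. \tag{5.3}$$

Now let $s>0$ be small and $\delta=s^{2Q^k}$. From $x_\delta$ use the following relaxed control. Set $u_0=0$ and $z_0=\max\{\tau,0\}$. For each $i=1,\dots,k$, give weight $1/k$ to the choice in which $(e_1,\dots,e_k)$ is the $i$-th unit vector and $v_p=z_{i-1}^{2^p}$ for $0\le p\le m$. With $\tau$ as the independent variable, the equations become

$$\frac{dz_i}{d\tau}=\frac{z_{i-1}^Q}{k},\qquad b=0,\qquad\frac{dH}{d\tau}=-\min\{\tau,0\}^2-z_k^2.$$

For $-\frac12\le\tau\le0$, all $z_i$ vanish and $H=\delta-\tau^3/3>0$. For $0\le\tau\le s$, induction gives $0\le z_i\le\tau^{Q^i}$, and so $H\ge\delta-s^{2Q^k+1}>0$.

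Thus the control takes values in $U$, and $w^2=1+H-|\xi|^2\ge\frac12$ for small $s$. The formulas therefore define a relaxed trajectory of (5.1) that stays outside $\Gamma$ and reaches $\tau=s$ in time at most $2$. Its cost up to that moment is at most

$$-e^{-2\lambda}\int_0^s\tau^2\,d\tau=-\tfrac13e^{-2\lambda}s^3.$$

Approximate it by ordinary trajectories, which also stay outside $\Gamma$, and afterwards set $z_0=0$, so that no further cost is incurred. With (5.3) this gives

$$V(x_0)-V(x_\delta)\ge\tfrac13e^{-2\lambda}\,\delta^{3/(2Q^k)}.$$

Since $Q^k=2^{km}$ and $|x_\delta-x_0|\le\delta$, this proves 3). □

*Remark 3. For $m=k$ there are $2k+2$ states and $2k+3$ controls, and every Hölder exponent of $V$ is less than $2^{1-k^2}$. We do not know whether this order of decay is the worst possible.*

*Remark 4. The examples of Theorems 4 and 5 need no jumps. Either can serve as the last mode of a hybrid system with other modes jumping into it, and this does not change $V$ in that mode.*

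## References

[1] M.-S. Ho, K.-N. O, C.-J. Hwang, The continuity and uniqueness of the value function of the hybrid optimal control problem with reach time to a target set, arXiv:1608.00828.

[2] M. S. Branicky, V. S. Borkar, S. K. Mitter, A unified framework for hybrid control: model and optimal control theory, IEEE Trans. Automat. Control 43 (1998), 31–45.

[3] S. Dharmatti, M. Ramaswamy, Hybrid control systems and viscosity solutions, SIAM J. Control Optim. 44 (2005), 1259–1288.

[4] G. Barles, S. Dharmatti, M. Ramaswamy, Unbounded viscosity solutions of hybrid control systems, ESAIM Control Optim. Calc. Var. 16 (2010), 176–193.

[5] M. Bardi, I. Capuzzo-Dolcetta, Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations, Birkhäuser, 1997.

[6] P. Cannarsa, C. Pignotti, C. Sinestrari, Semiconcavity for optimal control problems with exit time, Discrete Contin. Dynam. Systems 6 (2000), 975–997.

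[7] M. Bardi, E. Feleqi, P. Soravia, Regularity of the minimum time and of viscosity solutions of degenerate eikonal equations via generalized Lie brackets, arXiv:1907.02399.

[8] E. Trélat, Global subanalytic solutions of Hamilton–Jacobi type equations, Ann. Inst. H. Poincaré Anal. Non Linéaire 23 (2006), 363–387.

[9] H. Harder, S. Peitz, On the continuity and smoothness of the value function in reinforcement learning and optimal control, arXiv:2403.14432.

[10] H. M. Soner, Optimal control with state-space constraint I, SIAM J. Control Optim. 24 (1986), 552–561.

[11] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007), 556–572.

[12] J. Warga, Optimal Control of Differential and Functional Equations, Academic Press, 1972.

[13] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996), 497–540.

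[14] J.-P. Rolin, P. Speissegger, A. J. Wilkie, Quasianalytic Denjoy–Carleman classes and o-minimality, J. Amer. Math. Soc. 16 (2003), 751–777.

[15] L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.

[16] C. Miller, Exponentiation is hard to avoid, Proc. Amer. Math. Soc. 122 (1994), 257–259.

[17] S. Basu, A. Mohammad-Nezhad, Improved effective Łojasiewicz inequality and applications, Forum Math. Sigma 12 (2024).
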